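# A Short Proof of Ferro's Minimax Theorem for Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function on a product $X_0\times Y_0$ of nonempty compact convex sets, with values in a Hausdorff topological vector space ordered by a closed, pointed, convex cone $C$. Suppose that each $f(x,\cdot)$ has convex sublevel sets and that each $-f(\cdot,y)$ is properly quasi $C$-convex. Under Ferro's condition (H), we prove that

$$\emptyset\ne\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0)\subset\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)+C .$$

This contains Ferro's minimax theorem. The proof uses only compactness, the connectedness of convex sets, and Zorn's lemma. One intersection lemma, applied twice, both identifies the inner maxima and interchanges the two variables.

**Key Words.** Minimax theorems, vector-valued optimization, connectedness, intersection theorems.

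## 1. Introduction

For a function with values in a partially ordered vector space, maxima and minima are sets, and the minimax equality gives way to inclusions between sets. Problems of this kind were raised by Nieuwenhuis (Ref. 1), and a general inclusion was established by Ferro (Ref. 2, Theorem 3.1).

Ferro's proof has four main stages. The set $\operatorname{Max}f(X_0,y)$ is shown to be a single point $\phi(y)$. The function $\phi$ is shown to be continuous and $C$-convex. The multifunction $x\mapsto\operatorname{Min}_w f(x,Y_0)$ is shown to be compact-valued and upper semicontinuous. Finally, a point is separated from $\phi(Y_0)+C$ by a linear functional, and a scalar minimax theorem is invoked. Related results for vector-valued and set-valued mappings appear in Refs. 3–6. In particular, Ref. 5 weakens the convexity assumptions by means of a nonlinear scalarization.

The proof given here needs no separation, no scalarization, and no minimax or fixed-point theorem. It also dispenses with the continuity and convexity of $\phi$ and with the semicontinuity of multifunctions. The point is that proper quasiconvexity is already the hypothesis required by the connectedness method of scalar minimax theory, so that method can be applied directly to the cone ordering. The same lemma, applied to $f(x,y)-f(z,y)$ as a function of $(x,z)$, also produces $\phi$.

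The connectedness method is not new. It goes back to Wu (Ref. 7) and was developed by Joó, Stachó, and Komiya (Refs. 8–10), among others; see Ref. 11 for an exposition and Refs. 12–13 for general intersection theorems. Our Lemma 2.2 is a simple instance of it. Lemma 2.1 is the standard existence argument for efficient points (Refs. 14–15). From Ref. 2 we keep the function $\phi$ and the observation that its sublevel sets are closed. What we contribute is the reduction of the whole theorem to these two lemmas.

Both lemmas are proved in Section 2, and the theorem in Section 3. In Section 4, we discuss condition (H) and compare the proof with scalarization.

## 2. Notation and Preliminary Results

All vector spaces are real. Throughout, $V$ is a Hausdorff topological vector space and $C\subset V$ is a closed, pointed, convex cone. The partial ordering $u\le v$ means $v-u\in C$. For $B\subset V$, the sets of minimal and maximal points of $B$ are denoted by $\operatorname{Min}B$ and $\operatorname{Max}B$. With the open set $D=(\operatorname{int}C)\setminus\{0\}$, the set of weakly minimal points is

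$$\operatorname{Min}_w B=\{v\in B:\ v-b\notin D\ \text{ for every } b\in B\}.$$

Clearly, $\operatorname{Min}B\subset\operatorname{Min}_w B$.

The *sublevel sets* of a function $h:K\to V$ are the sets $\{k\in K: h(k)\le v\}$, $v\in V$. They are closed when $h$ is continuous. If $K$ is convex, $h$ is called *$C$-convex* when

$$h(\lambda k_1+(1-\lambda)k_2)\le\lambda h(k_1)+(1-\lambda)h(k_2),\qquad k_1,k_2\in K,\ \lambda\in[0,1].$$

It is called *properly quasi $C$-convex* when, for all $k_1,k_2\in K$ and each $k$ in the segment $[k_1,k_2]$, we have $h(k)\le h(k_1)$ or $h(k)\le h(k_2)$. In either case, $h(k_1)\le v$ and $h(k_2)\le v$ imply $h\le v$ on $[k_1,k_2]$, so the sublevel sets are convex.

**Lemma 2.1.** Let $K$ be a nonempty compact space, and let $h:K\to V$ have closed sublevel sets. Then, every point of $h(K)$ lies above a point of $\operatorname{Min}h(K)$. In particular, $\operatorname{Min}h(K)\ne\emptyset$.

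**Proof.** Let $T$ be a nonempty chain in $h(K)$. The sets $\{k:h(k)\le v\}$, $v\in T$, are nonempty, closed, and nested, so they have a common point $k_0$. Then, $h(k_0)$ is a lower bound of $T$ in $h(K)$, and Zorn's lemma applies. □

**Lemma 2.2.** Let $P,Q$ be nonempty compact convex sets in Hausdorff topological vector spaces. Let $g:P\times Q\to V$ be continuous, with $-g(\cdot,q)$ properly quasi $C$-convex for every $q\in Q$. If each of the sets

$$R(p)=\{q\in Q: g(p,q)\le0\},\qquad p\in P,$$

is nonempty and convex, then these sets have a common point.

**Proof.** Suppose not. By compactness, some finite intersection $R(p_1)\cap\dots\cap R(p_n)$ is empty. Choose one with $n$ as small as possible; then $n\ge2$. Put

$$Z=R(p_3)\cap\dots\cap R(p_n),\qquad A_i=Z\cap R(p_i),\quad i=1,2,$$

where $Z=Q$ if $n=2$. The sets $A_1,A_2$ are compact and disjoint.

Let $p\in[p_1,p_2]$. The convex set $Z\cap R(p)$ is nonempty, by the minimality of $n$. It is contained in $A_1\cup A_2$, because for each $q$ we have $g(p_1,q)\le g(p,q)$ or $g(p_2,q)\le g(p,q)$. Being connected, it meets exactly one of $A_1,A_2$. Hence, the sets

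$$I_i=\{p\in[p_1,p_2]: R(p)\cap A_i\ne\emptyset\},\qquad i=1,2,$$

partition $[p_1,p_2]$. But $I_i$ contains $p_i$, and it is closed, since it is the projection of the compact set $\{(p,q)\in[p_1,p_2]\times A_i: g(p,q)\le0\}$. This contradicts the connectedness of the segment. □

## 3. Minimax Theorem

Theorem 3.1 of Ref. 2 is the special case of the following statement in which $V$ is locally convex, $\operatorname{int}C\neq\emptyset$, and each $f(x,\cdot)$ is $C$-convex.

**Theorem 3.1.** Let $X_0,Y_0$ be nonempty compact convex sets in Hausdorff topological vector spaces, and let $f:X_0\times Y_0\to V$ be continuous. Assume that $f(x,\cdot)$ has convex sublevel sets for each $x\in X_0$, that $-f(\cdot,y)$ is properly quasi $C$-convex for each $y\in Y_0$, and that

$$\text{(H)}\qquad \operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0)\subset\operatorname{Min}_w f(x,Y_0)+C,\quad\text{for each }x\in X_0 .$$

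Then,

$$\emptyset\ne\operatorname{Max}\bigcup_{s\in X_0}\operatorname{Min}_w f(s,Y_0)\subset\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)+C. \tag{1}$$

**Proof.** *Step 1: The inner maxima.* Fix $y\in Y_0$, and apply Lemma 2.2 on $X_0\times X_0$ to

$$g(x,z)=f(x,y)-f(z,y).$$

The hypotheses hold: $-g(\cdot,z)$ differs from $-f(\cdot,y)$ by a constant, and $R(x)$ is a sublevel set of $-f(\cdot,y)$ containing $x$. We obtain $z\in X_0$ with $f(x,y)\le f(z,y)$ for all $x$. Thus, $f(X_0,y)$ has a greatest element $\phi(y)$, and $\operatorname{Max}f(X_0,y)=\{\phi(y)\}$. Consequently,

$$\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)=\phi(Y_0),\qquad \{y:\phi(y)\le v\}=\bigcap_{x\in X_0}\{y:f(x,y)\le v\}.$$

In particular, $\phi$ has closed sublevel sets.

*Step 2: The inclusion.* Let $\alpha\in\operatorname{Max}\bigcup_s\operatorname{Min}_w f(s,Y_0)$. By (H), each of the convex sets $\{y:f(x,y)\le\alpha\}$, $x\in X_0$, is nonempty. Lemma 2.2, applied to $g=f-\alpha$, gives a point $y_0$ common to all of them; that is, $\phi(y_0)\le\alpha$. By Lemma 2.1, there is $\beta\in\operatorname{Min}\phi(Y_0)$ with $\beta\le\phi(y_0)\le\alpha$.

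*Step 3: Nonemptiness.* We have $\bigcup_s\operatorname{Min}_w f(s,Y_0)=f(K)$, where

$$K=\bigcap_{t\in Y_0}\{(x,y)\in X_0\times Y_0: f(x,y)-f(x,t)\notin D\}.$$

Since $D$ is open, $K$ is compact. It is nonempty, because Lemma 2.1 gives $\emptyset\neq\operatorname{Min}f(x,Y_0)\subset f(K)$ for any $x$. Applying Lemma 2.1 to $-f$ on $K$, we get $\operatorname{Max}f(K)\ne\emptyset$. □

## 4. Condition (H) and Remarks

Example 4.1 of Ref. 2 shows that (H) cannot be omitted. The proof above explains its role exactly.

**Proposition 4.1.** Let all the hypotheses of Theorem 3.1 hold, except possibly (H). Then,

$$\bigcap_{x\in X_0}\bigl(\operatorname{Min}_w f(x,Y_0)+C\bigr)=\operatorname{Min}\bigcup_{t\in Y_0}\operatorname{Max}f(X_0,t)+C.$$

Hence, under these hypotheses, (H) is necessary and sufficient for (1).

**Proof.** Steps 1 and 3 do not use (H), and Step 2 uses only that $\alpha$ belongs to the left-hand side. This gives one inclusion. Conversely, if $\alpha$ belongs to the right-hand side, then $\phi(y)\le\alpha$ for some $y$. For each $x$, we then have $f(x,y)\le\alpha$, and by Lemma 2.1 the point $f(x,y)$ lies above a point of $\operatorname{Min}f(x,Y_0)\subset\operatorname{Min}_w f(x,Y_0)$. □

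We close with a comparison. When $\operatorname{int}C\ne\emptyset$, Step 2 can also be carried out by nonlinear scalarization, in the spirit of Ref. 5. One fixes $e\in\operatorname{int}C$, verifies that

$$\xi(v)=\min\{r\in\mathbb R: v\le\alpha+re\}$$

is well defined, continuous, and monotone, and applies Sion's theorem (Ref. 16) to $\xi\circ f$. That route still requires the facts in Steps 1 and 3. Moreover, it leaves the main difficulty inside Sion's theorem, whose elementary proofs (Refs. 10–11) themselves contain an argument like that of Lemma 2.2. Here, that argument is given once and in full, and it settles Step 1 as well. The scalar theorem for jointly continuous quasiconcave-quasiconvex functions on compact convex sets becomes a consequence rather than an ingredient: it is the case $V=\mathbb R$, $C=[0,\infty)$ of Proposition 4.1.
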